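# *Memory Decides:* When Adaptive Optimizers Help or Hurt Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when RMSProp and Adam yield fairer models than SGD on imbalanced data. Kolahdouzi, Gunes and Etemad used a diffusion approximation of a two-group quadratic model to show that RMSProp is the more likely to be found at the fair minimum. We analyze the discrete algorithms themselves, with learning rate $\eta\to0$ and decay factor $\gamma$. At every level of imbalance, their conclusion holds by an exponential factor, which we compute, when $\eta^2\lesssim1-\gamma\ll\eta$. It is reversed by an exponential factor when $1-\gamma\gg\eta$. We then treat smooth, possibly nonconvex subgroup losses in any dimension and at any batch size $n$. Here RMSProp and Adam optimize a reweighted loss, in which the minority frequency $p$ is replaced by a weight $q$ that does not depend on the losses. For rare groups, $q/p$ has a phase transition at $np=(1-\gamma)/2$. Finally, for quadratic losses with noise inside the subgroups, we give a sharp condition for adaptive methods to be fairer than SGD with probability one.

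## 1 Introduction

A model trained on imbalanced data often serves the minority worse than the majority. Since every training pipeline contains an optimizer, it is useful to know whether this component widens or narrows the gap.

Kolahdouzi et al. [1] studied this problem for the subgroup losses $\frac12(w\mp1)^2$. Their Theorem 1 states that, once the imbalance exceeds a threshold, RMSProp has a higher probability than SGD of converging to the fair point $w=0$. The proof replaces both algorithms by stochastic differential equations (SDEs), freezes the second-moment estimate, and compares two Gaussian densities. However, the fair point lies far in the tails of these densities, where the approximation gives no control of ratios. This leaves the following question:

<p align="center"><i>When are the actual adaptive algorithms fairer than SGD, and by how much?</i></p>

We first answer it in the model of [1], where the outcome depends on the memory $1/(1-\gamma)$ of the second-moment estimate. We then identify the limit of a typical run for general losses.

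Our contributions are as follows. **(1)** We strengthen Theorem 1 of [1] to an exact exponential rate for the discrete algorithms under long memory, and prove the opposite inequality under short memory (Theorem 1). **(2)** We prove that RMSProp and Adam converge almost surely to stationarity for a reweighted loss, without convexity, large batches, or a decay factor close to one (Theorem 2). **(3)** We determine the asymptotics of the implicit minority weight, including a threshold below which it collapses (Theorem 3). **(4)** We show how much extra noise in the majority makes adaptive methods almost surely fairer (Theorem 4).

## 2 Related work

**Group fairness.** Besides the theorem above, [1] gives one-step bounds under Gaussian gradient noise and experiments that favor adaptive methods. Kunstner et al. [2] and Lezane et al. [3] explain why normalized methods make faster early progress on rare classes. We study the long run instead.

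The closest work on rare groups is by Kar [4], who computes the RMSProp fixed point of a single logit when a token arrives periodically. With $\lambda$ arrivals per memory length, the token's probability is asymptotically scaled by $1/(2\lambda(e^{1/(2\lambda)}-1))$. Random arrivals and momentum are treated there by simulation. Theorem 3(c) solves that case, and its answer has a phase transition that the periodic formula lacks.

**Optimization algorithms.** The SDE used in [1] was derived by Malladi et al. [5] under the scaling $1-\gamma\asymp\eta^2$. Azizian et al. [6] develop large deviations for the long-run law of SGD.

Reddi et al. [7] showed that Adam can reach the wrong point because it damps rare large gradients. Dereich and Jentzen [8] introduced the Adam vector field, whose zeros are the possible limits. Our function $h$ below is its scalar form with $\epsilon=0$. For a quadratic loss with two-point data, Dereich et al. [9] proved that Adam is consistent at all batch sizes only if the data are symmetric. They also proved monotonicity of the field for symmetric data.

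For strongly convex problems with general bounded data, [9, 10] bound the distance to the true minimizer by $O((1-\gamma)/n+\sqrt{\eta_k})$ when $n$ is large. For nonconvex problems, Zhang et al. [11] obtain convergence to a neighborhood of the critical points when $\gamma$ is large. We prove monotonicity under shifts for every square-integrable distribution. In the two-group setting, this lets us replace these neighborhoods by an exact objective.

## 3 Method

### 3.1 Preliminaries

**Subgroups and fairness.** Subgroups 0 and 1 have losses $\mathcal L_0,\mathcal L_1:\mathbb R^d\to\mathbb R$. Each sample independently belongs to subgroup 1, the minority, with probability $p\in(0,\frac12)$. Write
$$\mathcal L_t=(1-t)\mathcal L_0+t\mathcal L_1,\qquad \mathcal F(w)=|\mathcal L_1(w)-\mathcal L_0(w)|.$$
The loss gap $\mathcal F$ is the surrogate for demographic parity used in [1]. A batch of size $n$ gives the gradient $g_k=\nabla\mathcal L_{F_k}(w_k)$, where the $F_k$ are independent copies of $F=\mathrm{Bin}(n,p)/n$.

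**Optimization algorithms.** The initial point $w_1$ is fixed. SGD sets $w_{k+1}=w_k-\eta_kg_k$. The adaptive methods start from $m_0=v_0=0$ and set, coordinatewise,
$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad v_k=\gamma v_{k-1}+\delta g_k^2,$$
$$w_{k+1}=w_k-\eta_ku_k,\qquad u_k=\frac{m_k}{\sqrt{v_k}+\epsilon_k}.\tag{1}$$
Here $0<\gamma<1$, $\delta=1-\gamma$, $0\le\beta\le\gamma$, and $0/0=0$. The stabilizer $\epsilon_k\in[0,\epsilon]$ may depend on $k$ and $v_k$. RMSProp is the case $\beta=0$. Adam's bias correction is included, because it multiplies $\eta_k$ by a deterministic factor bounded above and away from zero, and shrinks $\epsilon_k$. The letters $c,C$ denote positive constants that may change between lines.

**Large deviations.** We use two standard results for real random variables indexed by $\eta\to0$ [12, Theorems 2.3.6 and 4.2.13].

- *Gärtner–Ellis.* Suppose $\eta\log\mathbb Ee^{\theta x_\eta/\eta}\to\Psi(\theta)$ for all real $\theta$, with $\Psi$ finite and differentiable. Then $x_\eta$ satisfies a large deviation principle with rate $I(x)=\sup_\theta(\theta x-\Psi(\theta))$. In particular, $\eta\log\mathbb P(|x_\eta|\le r)\to-\min_{[-r,r]}I$ if $I$ is continuous on $[-r,r]$.
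- *Exponential equivalence.* If also $\eta\log\mathbb P(|x_\eta-x'_\eta|>\zeta)\to-\infty$ for every $\zeta>0$, then $x'_\eta$ satisfies the same principle.

### 3.2 Large deviation analysis of optimizers

We begin with the model of [1]. Let $\mathcal L_0=\frac12(w-1)^2$, $\mathcal L_1=\frac12(w+1)^2$, $n=1$, $\beta=\epsilon=0$ and $\eta_k=\eta$. Then $\mathcal F(w)=2|w|$ and $g_k=w_k-Y_k$, where $Y_k=-1$ with probability $p$ and $Y_k=1$ otherwise. The mean and standard deviation of $Y_k$ are
$$\mu=1-2p,\qquad\sigma=2\sqrt{p(1-p)}<1.$$
For $0\le x<\mu$, let $\vartheta(x)$ be the positive root of $\mathbb Ee^{\vartheta(x-Y_1)}=1$, and put $\vartheta(\mu)=0$. Define $\omega,b>0$ by $b=0.45\,\omega$ and $(1+b^2)\omega=\mu$. Finally, set
$$I(r)=\int_r^\mu\vartheta(x)\,dx,\qquad N(w)=\sqrt{1-w^2}+2bw,\qquad J(r)=\int_r^\omega\vartheta\big((1+b^2)w\big)N(w)\,dw.$$

**Lemma 1.** *(i) The function $\vartheta$ is smooth. If $\eta\to0$ and $k\eta\to\infty$, the SGD iterate satisfies the Gärtner–Ellis hypothesis, and $\eta\log\mathbb P(|w_k^{\rm sgd}|\le r)\to-I(r)$ for $0<r<\mu$. (ii) For every $p\in(0,\frac12)$, we have $J(0)>I(0)$.*

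*Proof.* See Appendix A. ∎

The next theorem compares the chances that the two algorithms lie in a fair neighborhood.

**Theorem 1.** *Fix $p\in(0,\frac12)$. Let $\eta\to0$, with $\gamma$ and $k$ depending on $\eta$ and $k\eta^2\to\infty$. Put*
$$\mathcal R(r)=\frac{\mathbb P(|w_k^{\rm rms}|\le r)}{\mathbb P(|w_k^{\rm sgd}|\le r)}.$$

*(a) (Long memory.) If $(1-\gamma)/\eta\to0$ and $\liminf(1-\gamma)/\eta^2>0$, then for every $r\in(0,\mu)$,*
$$\eta\log\mathcal R(r)\to\big(1-2\sqrt{p(1-p)}\big)\,I(r)>0.$$

*(b) (Short memory.) If $(1-\gamma)/\eta\to\infty$, in particular if $\gamma$ is fixed, then*
$$\limsup\eta\log\mathcal R(r)\le-c_0\qquad\text{for all }r\in(0,r_0],$$
*where $r_0,c_0>0$ depend only on $p$.*

*Proof.* In both regimes an RMSProp step has length at most $\eta/\sqrt\delta\le C$, and it points toward the origin whenever $|w_l|>1$. Hence $w_l$, $g_l$ and $v_l$ are bounded by a deterministic constant, uniformly in $l$ and $\eta$.

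**Part (a).** We show that $v_l$ stays near $\sigma^2$ outside an event too rare to affect the rate. Put $e_l=w_l-\mu$, $\xi_l=Y_l-\mu$ and $s_l=\sqrt{v_l}$. Since $g_l=e_l-\xi_l$,
$$g_l^2=\sigma^2+d_l+e_lg_l,\qquad d_l=\xi_l^2-\sigma^2-e_l\xi_l,$$
and the $d_l$ are bounded martingale differences. Therefore
$$v_j=(1-\gamma^j)\sigma^2+\delta\sum_{l\le j}\gamma^{j-l}d_l+\delta\sum_{l\le j}\gamma^{j-l}e_lg_l.\tag{2}$$
Squaring the update gives
$$e_lg_l=\frac{s_l}{2\eta}(e_l^2-e_{l+1}^2)+\frac{\eta g_l^2}{2s_l}.$$
The numbers $z_l=\gamma^{j-l}s_l$, $0\le l\le j$, are nondecreasing because $s_l\ge\sqrt\gamma\,s_{l-1}$. Summation by parts thus gives $|\sum_lz_l(e_l^2-e_{l+1}^2)|\le Cz_j\le C$. Also,
$$\delta g_l^2/s_l=(s_l^2-\gamma s_{l-1}^2)/s_l\le2(s_l-\gamma s_{l-1}),$$
so $\delta\sum_l\gamma^{j-l}g_l^2/s_l\le2z_j$. The last term of (2) is therefore $O(\delta/\eta+\eta)=o(1)$ on every sample path.

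Since $k\delta\to\infty$, Azuma's inequality now gives, for fixed $\zeta>0$ and small $\eta$,
$$\mathbb P\big(|1/s_j-1/\sigma|>\zeta\big)\le2e^{-c_\zeta/\delta}\qquad(j\ge k/2).$$
Let $x_l$ be SGD with step $\eta/\sigma$, run on the same samples. Whenever $|1/s_l-1/\sigma|\le\zeta$,
$$|w_{l+1}-x_{l+1}|\le(1-\eta/\sigma)|w_l-x_l|+C\eta\zeta.$$
Apply this over the last $\lceil\eta^{-3/2}\rceil$ steps. We get $|w_k-x_k|\le C\zeta+o(1)$, except with probability at most $C\eta^{-3/2}e^{-c_\zeta/\delta}$. As $\eta/\delta\to\infty$, the two iterates are exponentially equivalent. Lemma 1(i), applied with step $\eta/\sigma$, gives $\eta\log\mathbb P(|w_k|\le r)\to-\sigma I(r)$. This proves (a).

**Part (b).** We prove that, for $0<r<\omega$,
$$\limsup\eta\log\mathbb P(w_k\le r)\le-J(r).\tag{3}$$
Lemma 1 and the continuity of $I$ and $J$ then give the claim. The argument uses a perturbed Lyapunov function, a standard device in stochastic approximation [13].

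*Step 1: a pathwise inequality.* Let $0<w<1$, $v>0$ and $g=w\pm1$, so that $g^2=1-w^2+2wg$. Define $z$ by $v=1-w^2+2wz$. We claim that
$$N(w)z/\sqrt v\le z+b^2w.$$
For $z\le0$ this follows from $\sqrt v\le N(w)$. For $z>0$, Cauchy–Schwarz gives
$$(1+b^2w/z)^2\,v\ge(1+2b^2w/z)(1-w^2+2wz)\ge N(w)^2.$$
Since $g-z=(g^2-v)/(2w)$, the claim yields
$$\frac{N(w)g}{\sqrt v}\le g+b^2w+\partial_v\varphi(w,v)\,(g^2-v),\qquad\varphi(w,v)=\frac{2N(w)\sqrt v-v}{2w}.$$
The function $\varphi$ is concave in $v$, and $g_l^2-v_l=\frac\gamma\delta(v_l-v_{l-1})$. Hence, when $0<w_l<1$,
$$N(w_l)u_l\le(1+b^2)w_l-Y_l+\frac\gamma\delta\big[\varphi(w_l,v_l)-\varphi(w_l,v_{l-1})\big].\tag{4}$$

*Step 2: one excursion.* Fix $0<\zeta<\omega-r$. Put $\omega'=\omega-\zeta$ and
$$\theta(w)=(1-\zeta)\vartheta\big((1+b^2)w\big),\qquad\Phi(w)=\int_w^{\omega'}\theta N,\qquad Q(w,v)=\theta(w)\varphi(w,v).$$
Define
$$M_l=\exp\Big(\frac{\Phi(w_l)}\eta-\frac\gamma\delta Q(w_l,v_{l-1})\Big).$$
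Suppose $w_l\in(r,\omega']$. Steps have length $o(1)$, so $w_{l+1}\in[r/2,\omega]$. Taylor's theorem and $u_l^2\le1/\delta$ give
$$\frac{\Phi(w_{l+1})-\Phi(w_l)}\eta=\theta(w_l)N(w_l)u_l+O(\eta/\delta).$$
On this interval $|\partial_wQ|\le C\sqrt v$, so
$$|Q(w_{l+1},v_l)-Q(w_l,v_l)|\le C\eta|u_l|\sqrt{v_l}=C\eta|g_l|\le C\eta.$$
Combining these estimates with (4),
$$\log(M_{l+1}/M_l)\le\theta(w_l)\big((1+b^2)w_l-Y_l\big)+O(\eta/\delta).$$
By the definition of $\vartheta$, strict convexity and compactness, $\mathbb Ee^{\theta(w)((1+b^2)w-Y_1)}\le1-c$ on $[r,\omega']$. For small $\eta$, it follows that $M$ is a supermartingale until $w_l$ leaves $(r,\omega']$.

When the iterate enters this interval from above, $|\log M_l|=o(1/\eta)$. If it leaves below, then $\log M_l\ge(\Phi(r)-o(1))/\eta$. By optional stopping, the conditional probability of such a crossing is at most $P_*=e^{-(\Phi(r)-o(1))/\eta}$.

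*Step 3: summing over excursions.* Given the past, $u_l=\psi(g_l)$ with $\psi(g)=g/\sqrt{\gamma v_{l-1}+\delta g^2}$. This function is odd and nondecreasing, and $\psi(g)/g$ is nonincreasing for $g>0$. If $w_l=w\le\omega'$ and $w_+=\max(w,0)$, the conditional mean of $-u_l$ is therefore
$$(1-p)\psi(1-w)-p\psi(1+w)\ge\psi(1-w)\,\frac{\mu-w_+}{1-w_+}\ge c.$$
The iterates are bounded, so the conditional expected time to exceed $\omega'$ is at most $C/\eta$. By repeated use of Markov's inequality, the conditional probability of staying at or below $\omega'$ for $j$ more steps is at most $Ce^{-c\eta j}$. Decomposing according to the last time before $k$ at which $w_l>\omega'$, if there is one, gives
$$\mathbb P(w_k\le r)\le Ce^{-c\eta k}+\sum_{j\ge0}\min(P_*,Ce^{-c\eta j}).$$
Split the sum at $j=\eta^{-3}$ and use $k\eta^2\to\infty$. This gives $\limsup\eta\log\mathbb P(w_k\le r)\le-\Phi(r)$. Letting $\zeta\to0$ proves (3). ∎

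The imbalance threshold in [1] is $O(\sqrt\eta)$ and does not involve $\gamma$, so the SDE analysis favors RMSProp in both regimes. Part (a) confirms this on a range that contains the scaling of [5]. Its proof also shows that the gain is exactly that of raising the SGD step to $\eta/\sigma$. Part (b) shows that the conclusion fails for the discrete algorithm once $1-\gamma\gg\eta$.

### 3.3 Group fairness analysis

Both probabilities in Theorem 1 are exponentially small. We now fix $\beta$ and $\gamma$ and ask where a typical run ends up.

For a sequence $x=(x_i)_{i\ge0}$, put
$$a_i=(1-\beta)\beta^i,\qquad c_i=\delta\gamma^i,\qquad m(x)=\sum_ia_ix_i,\qquad\|x\|_\gamma^2=\sum_ic_ix_i^2.$$
By Cauchy–Schwarz, $|m(x)|\le A\|x\|_\gamma$ with $A^2=\sum_ia_i^2/c_i<\infty$. Let $X$ be a nonconstant square-integrable random variable, and let $\mathbf X=(X_i)_{i\ge0}$ be independent copies of it. The mean adaptive update for gradients distributed as $X-t$ is
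$$h(t)=\mathbb E\,\frac{m(\mathbf X-t)}{\|\mathbf X-t\|_\gamma}.$$

**Lemma 2.** *The function $h$ is continuous and strictly decreasing. It has a unique zero $T=T(X)$, and $|h(t)|\ge c|t-T|/(1+|t-T|)$.*

*Proof.* Write $x=\mathbf X-t$, $W=\|x\|_\gamma^2$, $\bar x=\sum_ic_ix_i$ and $S=W-\bar x^2$. The weighted variance $S$ does not depend on $t$ and is almost surely positive. By bounded convergence, $h$ is continuous and $h(\pm\infty)=\mp1$.

For $0<e\le1$, let $h_e(t)=\mathbb E[m(x)/\sqrt{W+e}]$ and $\chi(W)=(W+e)^{-3/2}$. The integrand has a bounded derivative in $t$, so
$$-h_e'(t)=\mathbb E\big[(W+e-m(x)\bar x)\chi(W)\big].$$
Since $2m(x)\bar x\le m(x)^2+\bar x^2\le\sum_ia_ix_i^2+W-S$, we obtain
$$-2h_e'(t)\ge\mathbb E[S\chi(W)]+\sum_i(c_i-a_i)E_i,\qquad E_i=\mathbb E[x_i^2\chi(W)].$$
The bounded sequence $E_i$ is nondecreasing. To see this, take $i<j$ and exchange $x_i$ with $x_j$. This preserves the law of $x$ and turns $W$ into $W'=W+(c_i-c_j)(x_j^2-x_i^2)$. As $\chi$ is decreasing,
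$$2(E_j-E_i)=\mathbb E\big[(x_j^2-x_i^2)(\chi(W)-\chi(W'))\big]\ge0.$$
Summation by parts and $\beta\le\gamma$ now give
$$\sum_i(c_i-a_i)E_i=\sum_{i\ge1}(\gamma^i-\beta^i)(E_i-E_{i-1})\ge0.$$
Integrating and letting $e\to0$, we find for $t<t'$ that
$$h(t)-h(t')\ge\frac12\int_t^{t'}\mathbb E\frac{S}{(1+\|\mathbf X-u\|_\gamma^2)^{3/2}}\,du.$$
The integrand is positive and continuous, which proves the remaining claims. ∎

We call $q=T(F)$ the *implicit minority weight*. It depends only on $(p,n,\beta,\gamma)$, and it lies in $(0,1)$ because $h(0)>0>h(1)$. The next theorem shows that this one number determines the objective being optimized.

**Theorem 2.** *Let $\mathcal L_0,\mathcal L_1$ be bounded below with Lipschitz gradients. Suppose that $\nabla\mathcal L_1-\nabla\mathcal L_0$ is bounded, or that both losses are strongly convex. Run (1) with any batch size, $\gamma>\frac12$, and deterministic steps $\eta_k\asymp k^{-\alpha}$.*

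*(a) If $\epsilon=0$ and $\frac12<\alpha\le1$, then $\nabla\mathcal L_q(w_k)\to0$ almost surely.*

*(b) If $\alpha=\frac12$, there is a constant $C$ such that, for all $K\ge2$ and $\epsilon\ge0$,*
$$\min_{k\le K}\mathbb E\min\big\{\|\nabla\mathcal L_q(w_k)\|,\|\nabla\mathcal L_q(w_k)\|^2\big\}\le C\Big(\frac{\log^2K}{\sqrt K}+\epsilon\Big).$$

*Proof.* See Appendix B. ∎

SGD optimizes $\mathcal L_p$, so the comparison of the optimizers reduces to a comparison of $q$ with $p$.

**Theorem 3.** *(a) If $n=1$, then $q<p$.*

*(b) For fixed $p,n,\beta$, as $\gamma\to1$,*
$$q=p-\frac{(1-\gamma)(1-2p)}{2n}+o(1-\gamma).$$

*(c) For fixed $n,\beta$, if $\gamma\to1$ and $np/(1-\gamma)\to\lambda\in(0,\infty)$, then*
$$\frac qp\to\max\Big\{0,\;1-\frac1{2\lambda}\Big\}.$$

*Proof.* See Appendix C. ∎

Part (a) is the two-point damping effect known from [7, 9]. Part (c) says that a group seen less than once in $2/(1-\gamma)$ steps keeps a vanishing fraction of its weight.

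**Corollary 1.** *In Theorem 2(a), let the losses be strongly convex with distinct minimizers, and put $w(t)=\arg\min\mathcal L_t$. Almost surely, SGD converges to $w(p)$ and the adaptive method converges to $w(q)$. If $\mathcal L_1(w(p))\ge\mathcal L_0(w(p))$ and $q<p$, then $\mathcal F(w(q))>\mathcal F(w(p))$.*

*Proof.* The adaptive limit follows from Theorem 2. The SGD limit is classical [14], since the noise is unbiased with at most quadratically growing variance, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. If $q<p$, then $w(p)\ne w(q)$, for otherwise both subgroup gradients would vanish at that point. Hence $\mathcal L_q(w(q))<\mathcal L_q(w(p))$ and $\mathcal L_p(w(p))<\mathcal L_p(w(q))$. Adding these gives
$$(p-q)\big[(\mathcal L_1-\mathcal L_0)(w(q))-(\mathcal L_1-\mathcal L_0)(w(p))\big]>0.\qquad∎$$

Noise inside the subgroups can change the sign of this effect. As in Theorems 2 and 3 of [1], let a sample from subgroup $z$ return $\nabla\mathcal L_z(w)+\Theta_z\xi$, where $\Theta_z>0$ and $\xi$ is an independent standard Gaussian vector.

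**Theorem 4.** *Let $\mathcal L_z(w)=\frac12(w-w_z^*)^\top H(w-w_z^*)$ with $H\succ0$. Put $\nu=w_0^*-w_1^*\ne0$ and $\Delta=H\nu$. With these noisy gradients and the hyperparameters of Theorem 2(a), the adaptive method and SGD converge almost surely to deterministic points $w^{\rm ad}$ and $w^{\rm sgd}$. As $\gamma\to1$ with the other parameters fixed,*
$$\mathcal F(w^{\rm ad})-\mathcal F(w^{\rm sgd})=\frac{(1-\gamma)p(1-p)}{2n}\sum_{j=1}^d\nu_j\Delta_j\,\frac{(1-2p)\Delta_j^2-3(\Theta_0^2-\Theta_1^2)}{p(1-p)\Delta_j^2+(1-p)\Theta_0^2+p\Theta_1^2}+o(1-\gamma).$$

*Proof.* See Appendix D. ∎

## 4 Examples

The following examples are computed from the results above. We report no training experiments.

**A rare minority.** Take RMSProp with $n=1$. In the equation $h(q)=0$, the event that the latest sample is from the minority contributes at most $p/\sqrt\delta$, and all other outcomes contribute negatively. If the latest $L$ samples are all from the majority, the squared denominator is at most $q^2+\gamma^L$. Thus
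$$(1-p)^L\frac q{\sqrt{q^2+\gamma^L}}\le\frac p{\sqrt\delta}.$$
It follows that $q\le\gamma^{L/2}$ whenever $(1-p)^L\ge p\sqrt{2/\delta}$. For $p=0.01$ and $\gamma=0.9$ we may take $L=308$. A 1% minority then receives weight $q<10^{-7}$.

**Larger batches.** For $n=64$, $\gamma=0.9$ and $p=0.02$, the leading term in Theorem 3(b) removes under 4% of the minority weight. This suggests that the reweighting is small in the experiments of [1], where other mechanisms such as those of [2, 3] may dominate.

**A noisy majority.** For the losses of Section 3.2 we have $\nu=\Delta=2$. By Theorem 4, for $\gamma$ close to one, RMSProp and Adam are almost surely fairer than SGD in the limit if
$$\Theta_0^2-\Theta_1^2>\tfrac43(1-2p).$$
They are almost surely less fair if the inequality is reversed.

## 5 Conclusion

The fairness of an adaptive optimizer depends on its memory and on the skewness of its gradients. In the model of [1], RMSProp is exponentially more likely than SGD to lie near the fair point under long memory, and exponentially less likely under short memory. For general two-group losses, RMSProp and Adam optimize a reweighted objective whose weight is set by the sampling scheme and the hyperparameters alone.

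Our results concern two subgroups and the loss gap. They cover noise inside the subgroups only for quadratics with a common Hessian, and they leave open the critical window $1-\gamma\asymp\eta$ in Theorem 1.

## References

[1] M. Kolahdouzi, H. Gunes, A. Etemad. Some optimizers are more equal: Understanding the role of optimizers in group fairness. NeurIPS, 2025. arXiv:2504.14882.

[2] F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449.

[3] C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.

[4] S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.

[5] S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

[6] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

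[7] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[8] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[9] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.

[10] S. Dereich, T. Do, A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.

[11] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[12] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[13] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

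[15] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.

# Appendix

## A Proof of Lemma 1

**Part (i).** Let $\Lambda(u)=\log\mathbb Ee^{uY_1}$. The SGD iterate is
$$w_k=(1-\eta)^{k-1}w_1+\eta\sum_{i=0}^{k-2}(1-\eta)^iY_{k-1-i}.$$
Therefore
$$\eta\log\mathbb Ee^{\theta w_k/\eta}=o(1)+\eta\sum_{i=0}^{k-2}\Lambda\big(\theta(1-\eta)^i\big)\to\Psi(\theta):=\int_0^\theta\frac{\Lambda(u)}u\,du,$$
because the sum is a Riemann sum with nodes $\theta(1-\eta)^i$.

The function $\Psi'(\theta)=\int_0^1\Lambda'(s\theta)\,ds$ is smooth, has positive derivative and range $(-1,1)$, and equals $\mu$ at $0$. The equation defining $\vartheta$ reads $\Psi'(-\vartheta(x))=x$. So $\vartheta$ is smooth and decreasing. The Legendre transform of $\Psi$ is continuous and decreasing on $(-1,\mu]$, and it equals $I$ on $[0,\mu]$. The Gärtner–Ellis theorem gives (i).

**Part (ii).** We first show that $\vartheta(x)/(\mu-x)$ is nondecreasing on $[0,\mu)$. This is the monotonicity behind the Kearns–Saul inequality [15], and we include a proof. Put $a=\operatorname{artanh}\mu$ and
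$$\phi(u)=\Lambda(-u)+\mu u=\log\frac{\cosh(a-u)}{\cosh a}+\mu u.$$
Then $\vartheta(0)=2a$ and $(\mu-x)/\vartheta(x)=\phi(\vartheta(x))/\vartheta(x)^2$. It thus suffices to show that $\Xi(u)=u\phi'(u)-2\phi(u)$ is nonnegative on $[0,2a]$.

Direct calculation gives $\Xi(0)=\Xi'(0)=\Xi(2a)=0$ and $\Xi''=u\phi'''$, where $\phi''=\operatorname{sech}^2(a-u)$. So $\Xi$ is convex on $[0,a]$, hence nonnegative there. On $[a,2a]$ it is concave with nonnegative endpoint values. This proves the monotonicity.

We may therefore write $\vartheta((1+b^2)w)=(\omega-w)\varrho(w)$, with $\varrho$ positive and nondecreasing on $[0,\omega)$.

From $\omega^2(1+0.2025\,\omega^2)^2=\mu^2<1$ we get $\omega^2<0.79$. For $0\le z\le0.79$,
$$(1-z/2-z^2/4)^2=1-z-\tfrac{z^2}{16}(4-4z-z^2)\le1-z.$$
Hence, on $[0,\omega]$,
$$N(w)-(1+b^2)\ge G(w):=2bw-b^2-w^2/2-w^4/4.$$
The polynomial $G$ is concave, with $G(0)<0$ and $G(\omega)=\omega^2(0.79-\omega^2)/4>0$. It changes sign exactly once on $[0,\omega]$, at a point $\hat w$. Substituting $x=(1+b^2)w$ in $I(0)$, we conclude that
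$$J(0)-I(0)\ge\int_0^\omega\varrho(w)(\omega-w)G(w)\,dw\ge\varrho(\hat w)\int_0^\omega(\omega-w)G(w)\,dw=\varrho(\hat w)\frac{\omega^4(0.85-\omega^2)}{120}>0.\qquad∎$$

## B Proof of Theorem 2

We first prove a descent inequality that tolerates errors in the gradient history.

**Lemma 3.** *Let $X$ be as in Lemma 2, with $T(X)=0$ and $\mathbb P(X=0)<\gamma$. For real $\ell,s$, put $x=\ell+s\mathbf X$. For any random sequence $y$ and any random $e\in[0,\epsilon]$,*
$$\mathbb E\Big[\frac{\ell\,m(y)}{\|y\|_\gamma+e}\Big]\ge\frac{c\,\ell^2}{|\ell|+|s|}-C\Big(\epsilon+\sqrt{\mathbb E\|x-y\|_\gamma^2}\Big),$$
*where $c,C$ depend only on $\beta$, $\gamma$ and the law of $X$.*

*Proof.* Assume $\ell\neq0$. If $s\ne0$ and $\tau=\ell/s$, Lemma 2 gives
$$\mathbb E\frac{\ell\,m(x)}{\|x\|_\gamma}=|s|\,\tau\,h(-\tau)\ge\frac{c_1\ell^2}{|\ell|+|s|}$$
for some $c_1\in(0,1]$. If $s=0$, the left side is $|\ell|$ and the bound also holds.

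Put $Z=\|x-y\|_\gamma+\epsilon$. By the triangle inequality,
$$\Big\|\frac y{\|y\|_\gamma+e}-\frac x{\|x\|_\gamma}\Big\|_\gamma\le2\min\Big(1,\frac Z{\|x\|_\gamma}\Big).$$
Since $|m(\cdot)|\le A\|\cdot\|_\gamma$, it suffices to prove that, for every $\kappa>0$,
$$|\ell|\,\mathbb E\min\Big(1,\frac Z{\|x\|_\gamma}\Big)\le\frac{\kappa\ell^2}{|\ell|+|s|}+C_\kappa\sqrt{\mathbb EZ^2}.\tag{5}$$
Choose $\tau_0>0$ with $\pi_0:=\mathbb P(|X|\le2\tau_0)<\gamma$.

Suppose first that $|\ell|\le\tau_0|s|$. If $i$ is the first index with $|X_i|>2\tau_0$, then $\|\mathbf X+\tau\|_\gamma^2\ge c_i\tau_0^2$. Thus
$$\mathbb E\|\mathbf X+\tau\|_\gamma^{-2}\le\tau_0^{-2}\sum_i\pi_0^i/c_i<\infty,$$
and (5) follows from Cauchy–Schwarz.

Suppose instead that $|\ell|>\tau_0|s|$. Let $R=\inf_{t\in\mathbb R}\|1+t\mathbf X\|_\gamma$. This is almost surely positive, because $\mathbf X$ is almost surely not a constant sequence. As $\|x\|_\gamma\ge|\ell|R$, the left side of (5) is at most $|\ell|\,\mathbb P(R<\rho)+\mathbb EZ/\rho$ for every $\rho>0$. In this case $|\ell|\le(1+1/\tau_0)\ell^2/(|\ell|+|s|)$, so a small $\rho$ gives (5). ∎

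The next result covers both Theorem 2 and Theorem 4.

**Lemma 4.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded below, and let $\nabla f$ and $s:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $\|s\|\le C(1+\|\nabla f\|)$. Suppose*
$$g_{k,j}=\partial_jf(w_k)+s_j(w_k)X_{k,j},$$
*where the vectors $X_k$ are i.i.d. and each coordinate satisfies the hypotheses of Lemma 3. Then both conclusions of Theorem 2 hold with $f$ in place of $\mathcal L_q$.*

*Proof.* Define
$$\Gamma(w)=\sum_j\frac{(\partial_jf(w))^2}{|\partial_jf(w)|+|s_j(w)|}.$$
This function is Lipschitz, since $\ell^2/(|\ell|+|s|)$ is 1-Lipschitz in each variable. Cauchy–Schwarz gives $\|\nabla f\|_1^2\le\Gamma\cdot(\|\nabla f\|_1+\|s\|_1)$, so
$$\min(\|\nabla f\|,\|\nabla f\|^2)\le C\,\Gamma.\tag{6}$$
Also $|u_{k,j}|\le A$. Hence $\|w_k\|\le Ck$ and $\mathbb Eg_{k,j}^2\le Ck^2$.

Let $L=\lceil4\log k/\log(1/\gamma)\rceil$, and take $k$ large enough that $L<k/2$. Put $k'=k-L$ and $\mathcal G=\sigma(X_1,\dots,X_{k'-1})$. Then $w_{k'}$ is $\mathcal G$-measurable, and $\|w_l-w_{k'}\|\le C\eta_kL$ for $k'\le l\le k$.

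Fix a coordinate $j$, and put $\ell=\partial_jf(w_{k'})$ and $s=s_j(w_{k'})$. Let $y=(g_{k,j},\dots,g_{1,j},0,\dots)$, so that $u_{k,j}=m(y)/(\|y\|_\gamma+\epsilon_k)$. Let $\mathbf X$ consist of $X_{k,j},\dots,X_{k',j}$ followed by fresh independent copies. This sequence is i.i.d. and independent of $\mathcal G$.

We compare $y$ with $x=\ell+s\mathbf X$. For $i\le L$,
$$|x_i-y_i|\le C\eta_kL(1+|X_{k-i,j}|).$$
The remaining entries have second moments at most $Ck^2$ and total weight at most $k^{-4}$. Since $\alpha\le1$, we get $\mathbb E\|x-y\|_\gamma^2\le C\eta_k^2\log^2k$.

Apply Lemma 3 conditionally on $\mathcal G$, use Jensen's inequality, and sum over $j$. Replacing $w_{k'}$ by $w_k$ costs a further $C\eta_kL$. This gives
$$\mathbb E\langle\nabla f(w_k),u_k\rangle\ge c\,\mathbb E\Gamma(w_k)-C(\eta_k\log k+\epsilon).$$
By smoothness, $f(w_{k+1})\le f(w_k)-\eta_k\langle\nabla f(w_k),u_k\rangle+C\eta_k^2$. Summing, and absorbing the finitely many initial steps into the constant, we obtain
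$$\sum_{k\le K}\eta_k\mathbb E\Gamma(w_k)\le C+C\sum_{k\le K}\eta_k(\eta_k\log k+\epsilon).\tag{7}$$
For $\alpha=\frac12$, (6) and (7) give conclusion (b).

If $\alpha>\frac12$ and $\epsilon=0$, then (7) shows that $\sum_k\eta_k\Gamma(w_k)<\infty$ almost surely. Moreover,
$$|\Gamma(w_{k+1})^2-\Gamma(w_k)^2|\le C\eta_k\Gamma(w_k)+C\eta_k^2,$$
and the right side is summable. So $\Gamma(w_k)$ converges, and its limit is zero because $\sum\eta_k=\infty$. With (6), this gives conclusion (a). ∎

*Proof of Theorem 2.* We have
$$g_k=\nabla\mathcal L_q(w_k)+(F_k-q)(\nabla\mathcal L_1-\nabla\mathcal L_0)(w_k).$$
Apply Lemma 4 with $f=\mathcal L_q$, $s=\nabla\mathcal L_1-\nabla\mathcal L_0$ and $X_{k,j}=F_k-q$. By definition, $T(F-q)=0$. The growth condition is immediate if $s$ is bounded. In the strongly convex case it follows from $\|\nabla\mathcal L_q(w)\|\ge c\|w-w(q)\|$.

It remains to bound the atom at $q\in(0,1)$. For $0<i<n$, the binomial masses $P_i$ satisfy
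$$\frac{P_{i-1}P_{i+1}}{P_i^2}=\frac{i(n-i)}{(i+1)(n-i+1)}\ge\frac14.$$
Hence $P_{i-1}+P_{i+1}\ge P_i$, so $P_i\le\frac12$. Therefore $\mathbb P(F=q)\le\frac12<\gamma$. ∎

## C Proof of Theorem 3

**Part (a).** Let $V_i=\sum_{l\ne i}c_l(F_l-p)^2$, which is independent of $F_i\in\{0,1\}$. Since $1-p>p$,
$$h(p)=p(1-p)\sum_ia_i\,\mathbb E\Big[\frac1{\sqrt{V_i+c_i(1-p)^2}}-\frac1{\sqrt{V_i+c_ip^2}}\Big]<0.$$
Lemma 2 gives $q<p$.

**Part (b).** The third central moment of $F$ divided by its variance is $(1-2p)/n$. So (b) is a special case of the following lemma.

**Lemma 5.** *Let $X$ have variance $\sigma_X^2>0$, third central moment $\mu_3$, and $\mathbb E|X|^3<\infty$. For fixed $\beta$, as $\delta\to0$,*
$$T(X)=\mathbb EX-\frac{\delta\mu_3}{2\sigma_X^2}+o(\delta).$$

*Proof.* Assume $\mathbb EX=0$ and fix $\theta\in\mathbb R$. Put $x_i=X_i-\theta\delta$, $W=\|x\|_\gamma^2$ and $V_i=W-c_ix_i^2$. For fixed $i$, the weighted law of large numbers gives $V_i,W\to\sigma_X^2$ in probability.

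We first bound the negative moments of $V_i$. Choose $\kappa>0$ with $\mathbb P(|X|\ge2\kappa)\ge2\kappa$. Split the indices into consecutive blocks of length $L=\lceil1/\delta\rceil$. Call a block good if at least $\kappa L+1$ of its indices have $|X_l|\ge2\kappa$. The blocks are independent, and each is bad with a probability $\pi_\delta$ that tends to zero.

For small $\delta$, a good block among the first $j$ forces
$$V_i\ge\kappa^3L\delta\gamma^{jL}\ge\kappa^3e^{-2j}.$$
Thus $\mathbb P(V_i<\kappa^3e^{-2j})\le\pi_\delta^{\,j}$, and $\sup_i\mathbb EV_i^{-2}\le C$ for small $\delta$.

Now use the identity
$$\frac{x_i}{\sqrt W}=\frac{x_i}{\sqrt{V_i}}-c_i\,\frac{x_i^3}{\sqrt{V_iW}\,(\sqrt{V_i}+\sqrt W)}.$$
The first term has mean $-\theta\delta\,\mathbb EV_i^{-1/2}$. The last fraction is bounded in absolute value by $|x_i|^3V_i^{-3/2}/2$. This bound is uniformly integrable, by independence and the moment estimate. So $\delta^{-1}\mathbb E[x_i/\sqrt W]$ is bounded uniformly in $i$ and converges for each $i$. Summing against $a_i$ gives
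$$\frac{h(\theta\delta)}\delta\to-\frac\theta{\sigma_X}-\frac{\mu_3}{2\sigma_X^3}.$$
The limit changes sign at $\theta=-\mu_3/(2\sigma_X^2)$, and the monotonicity of $h$ finishes the proof. ∎

**Part (c).** Fix $\theta>0$ and put $t=\theta p$, so that $nt=O(\delta)$. Let $B_i=nF_i$ and $R=\sum_i\gamma^i(B_i-nt)^2$. Then
$$\frac{\sqrt\delta}{np}\,h(t)=\sum_ia_i\frac{\mathbb E[B_iR^{-1/2}]}{np}-\theta\,\mathbb ER^{-1/2}.\tag{8}$$

*The limit law.* Let $R_0=\sum_i\gamma^iB_i^2$ and $\operatorname{Ein}(s)=\int_0^s(1-e^{-u})\,du/u$. Uniformly in $u>0$,
$$\mathbb E\big[1-e^{-uB_0^2}\big]=np(1+O(p))(1-e^{-u}).$$
Comparison with an integral gives
$$0\le\sum_i(1-e^{-s\gamma^i})-\frac{\operatorname{Ein}(s)}{\log(1/\gamma)}\le1.$$
Consequently,
$$\mathbb Ee^{-sR_0}\to\phi(s):=e^{-\lambda\operatorname{Ein}(s)},\qquad\mathbb Ee^{-sR_0}\le e^{-(\lambda-o(1))\operatorname{Ein}(s)},\tag{9}$$
where the $o(1)$ is uniform in $s$. So $R_0$ converges in law to a variable $D$ with Laplace transform $\phi$, the generalized Dickman law. The same holds for $R$, since $|\sqrt R-\sqrt{R_0}|\le nt/\sqrt\delta\to0$.

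*The first term of (8).* By size-biasing, $\mathbb E[B_iR^{-1/2}]/(np)=\mathbb ER_{(i)}^{-1/2}$, where $R_{(i)}$ is $R$ with $B_i$ replaced by $1+\mathrm{Bin}(n-1,p)$. For small $\delta$ we have $R_{(i)}\ge\gamma^i/4$, and $R_{(i)}$ converges in law to $1+D$. Since $\beta$ is fixed, dominated convergence shows that the sum tends to $\mathbb E(1+D)^{-1/2}$.

*The second term of (8).* We use
$$x^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sx}\,ds.$$
Since $\operatorname{Ein}(s)=\log s+O(1)$ at infinity, $\mathbb ED^{-1/2}$ is finite exactly when $\lambda>\frac12$. Fatou's lemma gives $\liminf\mathbb ER^{-1/2}\ge\mathbb ED^{-1/2}$. If $\lambda\le\frac12$, then (8) tends to $-\infty$ for every $\theta>0$, and so $q/p\to0$.

Let $\lambda>\frac12$. By (9) and dominated convergence, $\mathbb ER_0^{-1/2}\to\mathbb ED^{-1/2}$. Since the $B_i$ are nonnegative integers, $R\ge(1-nt)^2R_0$. Hence $\mathbb ER^{-1/2}\to\mathbb ED^{-1/2}$.

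Finally, $s\phi'(s)=-\lambda(1-e^{-s})\phi(s)$. Integration by parts gives
$$\mathbb ED^{-1/2}-\mathbb E(1+D)^{-1/2}=-\frac1{\lambda\sqrt\pi}\int_0^\infty s^{1/2}\phi'(s)\,ds=\frac1{2\lambda}\mathbb ED^{-1/2}.$$
So (8) tends to $(1-\frac1{2\lambda}-\theta)\,\mathbb ED^{-1/2}$. By Lemma 2, $q/p\to1-\frac1{2\lambda}$. ∎

## D Proof of Theorem 4

Here $\nabla\mathcal L_1-\nabla\mathcal L_0=\Delta$ is constant. Thus $g_k=\nabla\mathcal L_0(w_k)+X_k$, where $X_k$ is the average of $n$ independent copies of $Z\Delta+\Theta_Z\xi$ and $Z\sim\mathrm{Bernoulli}(p)$. The coordinates of $X_k$ have no atoms.

Let $\tau_j=T(X_{1,j})$. Apply Lemma 4 with $f(w)=\mathcal L_0(w)+\langle\tau,w\rangle$, $s_j\equiv1$ and noise $X_k-\tau$. It gives almost sure convergence to $w^{\rm ad}=w_0^*-H^{-1}\tau$. As in Corollary 1, SGD converges almost surely to $w^{\rm sgd}=w_0^*-pH^{-1}\Delta$.

For any vector $y$,
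$$(\mathcal L_1-\mathcal L_0)(w_0^*-H^{-1}y)=\langle\nu,\Delta/2-y\rangle.$$
At $y=p\Delta$ this equals $(\frac12-p)\nu^\top H\nu>0$. By Lemma 5, $\tau\to p\Delta$ as $\delta\to0$. So for small $\delta$,
$$\mathcal F(w^{\rm ad})-\mathcal F(w^{\rm sgd})=\sum_j\nu_j(p\Delta_j-\tau_j).$$
The variance and third central moment of $X_{1,j}$ are, respectively,
$$\frac{p(1-p)\Delta_j^2+(1-p)\Theta_0^2+p\Theta_1^2}n\qquad\text{and}\qquad\frac{p(1-p)\Delta_j\big[(1-2p)\Delta_j^2-3(\Theta_0^2-\Theta_1^2)\big]}{n^2}.$$
Substituting them into Lemma 5 gives the stated formula. ∎
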